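# On Stochastic Approximation with Prescribed Coefficients of Either Sign

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the multivariate Robbins–Monro process with bounded error variance. Its gain matrices are fixed before the experiment and lie in a given linear space, for instance that of the diagonal matrices. Their entries may be negative.

For linear regression functions we find a necessary and sufficient condition, on an arbitrary set of slope matrices, for one gain sequence to give convergence in the quadratic mean for all of them. The origin must lie outside the convex hull of certain vectors of traces. If the set is also compact and the gain space is spanned by matrices of rank one, a periodic pattern of gains suffices.

We then treat twice continuously differentiable regression functions on a box. We assume that each component is negative on its lower face and positive on its upper face, and that at each root the Jacobian is nonsingular with positive diagonal. Diagonal gains drawn in advance from one distribution, which depends only on the dimension, make the truncated process converge to a root with probability one. No stability of the mean differential equation is assumed.

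## 1. Introduction and Summary

Robbins and Monro [1] posed the following problem, which we state in $d$ dimensions (cf. Blum [2]). To each $x\in\mathbb R^d$ belongs a distribution $F(\cdot|x)$ on $\mathbb R^d$ with mean $M(x)$. These distributions are unknown, but an observation $Y(x)$ can be taken at any chosen $x$. A root $\theta$ of $M(x)=0$ is wanted. Starting from a nonrandom $X_1$, one puts

$$X_{n+1}=X_n-G_nY_n, \tag{1}$$

where $Y_n$, given the past, has the distribution $F(\cdot|X_n)$. We write $\xi_n=Y_n-M(X_n)$ and assume throughout that

$$E|Y(x)-M(x)|^2\le\sigma^2<\infty\quad\text{for all }x. \tag{2}$$

Wolff [3] asked exactly which coefficients make (1) converge. He took $d=1$ and $G_n=a_n>0$, with $M(x)/(x-\theta)$ between two positive constants and with nondegenerate errors. For convergence in the quadratic mean his answer is¹

$$a_n\to0,\qquad \sum a_n=\infty. \tag{3}$$

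In several dimensions one must first ask whether any coefficients work. The theory for positive scalar gains rests on stability of the equation $\dot x=-M(x)$, and under the usual conditions the process avoids linearly unstable roots [4]. Separate time scales for different coordinates lead to other stability assumptions [5]. Procedures that estimate the Jacobian [6] need gains that depend on the data and couple all coordinates.

Such coupling is often unavailable. In a game, for example, each player observes only the gradient of his own cost, and gradient play can miss Nash equilibria [7]. Hart and Mas-Colell [8] showed that stationary uncoupled dynamics cannot converge in all games, although rules with memory and random experimentation succeed in generic finite games [9]. Recently Shugart and Altschuler [10] found that prescribed step sizes, some of them negative, make noiseless gradient descent-ascent converge on convex-concave problems, bilinear ones included.

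Here we fix $d\times d$ matrices $H_1,\dots,H_m$ of operator norm one and allow all gains

$$G_n=g_{n1}H_1+\dots+g_{nm}H_m,\qquad g_n\in\mathbb R^m, \tag{4}$$

chosen without looking at the observations. The main examples are one coefficient per coordinate and one coefficient per player.

Theorem 1 concerns $M(x)=A(x-\theta)$, where $A$ is known only to lie in a set $\mathcal A$. For all $H_i$ and $\mathcal A$ it decides whether a common convergent gain sequence exists. In particular, one sequence of learning rates per player suffices for every $m$-player quadratic game with strictly convex own costs and a unique equilibrium. For bilinear games with nondegenerate noise, no nonrandom sequence gives convergence in the quadratic mean from every starting point. Thus the effect found in [10] does not survive such noise.

Theorem 2 treats compact sets $\mathcal A$ satisfying the same criterion, with $H_i$ of rank one. A periodic pattern of directions and signs then works, and (3) is again the exact condition on the step lengths.

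Theorem 3 is global and nonlinear. It concerns the $d$-dimensional form of the truncated process with which [3] ends. For $C^2$ regression functions, sign conditions on the faces of a box and the criterion of Theorem 1 at the roots give convergence with probability one. The gains are diagonal and are drawn at random in advance.

Several ideas come from control theory. Trace criteria for stabilizing one known system by oscillation or noise are due to Meerkov [11] and to Arnold, Crauel and Wihstutz [12]. Anderson and Moore [13] used time-varying feedback in decentralized control. Li and Khaneja [14] steered parametric families by Lie brackets and polynomial approximation. The first step of Lemma F is in the spirit of Sussmann's orbit theorem [15]. The proof of Theorem 3 shares with [9] the principle of searching until a root is found and then staying there.

¹ The assertion in [3] that (3) also gives convergence with probability one is incorrect. Take $M(x)=x$, standard normal errors and $a_n=(\log(n+2))^{-1/2}$. By the Borel–Cantelli lemma $a_n\xi_n$ does not tend to zero, so neither does $X_n$. See [16] for valid conditions.

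## 2. Lemmas

All matrices are real unless stated otherwise, and $\|\cdot\|$ is the Euclidean operator norm. A matrix is *positive stable* if its eigenvalues have positive real parts.

A *tuple* is a list $b=(b_1,\dots,b_m)$ of square matrices of one size. We put $HA=(H_1A,\dots,H_mA)$. A tuple is *irreducible* if its members have no common invariant subspace other than zero and the whole space.

Let $W\subsetneq V$ be common invariant subspaces, and let the columns of $Q$ be an orthonormal basis of $V\cap W^\perp$. We call $(Q^Tb_1Q,\dots,Q^Tb_mQ)$ a *section* of $b$, and

$$\tau=(\operatorname{tr}Q^Tb_1Q,\dots,\operatorname{tr}Q^Tb_mQ)\in\mathbb R^m$$

a *trace vector* of $b$. The section represents the action on $V/W$. Hence passage to a section respects products, and a section of a section is a section. In a suitable orthonormal basis every tuple is block triangular, with irreducible sections on the diagonal.

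A *word* $w$ is a finite nonempty list $(i_1,s_1),\dots,(i_k,s_k)$ of indices and nonzero real numbers. Its length is $|w|=\sum|s_l|$. Its *control* $U_w$ is the step function on $[0,|w|)$ that equals $\operatorname{sgn}(s_l)H_{i_l}$ on the $l$-th of consecutive intervals of lengths $|s_1|,\dots,|s_k|$. To *follow* $w$ means to solve

$$\dot x=-U_w(t)M(x),\qquad 0\le t\le|w|. \tag{5}$$

If $M(x)=A(x-\theta)$, this multiplies $x-\theta$ by $w(HA)$, where

$$w(b)=e^{-s_kb_{i_k}}\cdots e^{-s_1b_{i_1}}.$$

We state six lemmas and then prove them in turn. Throughout, $\mathcal C$ is a convex subset of $\mathbb R^m$ with $0\notin\mathcal C$. It need not be closed.

**Lemma A.** Let $B_n$ be $r\times r$ matrices, and put

$$S_1=I,\qquad S_{n+1}=(I-B_n)S_n(I-B_n)^T+B_nB_n^T.$$

Every $S_n$ is positive definite. If $S_n\to0$, then $\sum_{k\le n}\operatorname{tr}B_k\to+\infty$.

**Lemma B.** There are real polynomials $p_j$ in $m$ noncommuting variables, with constant term 1, such that $\|p_j(b)\|=O(2^{-j})$ for each nonzero irreducible tuple $b$ of any size.

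**Lemma C.** There are words $w_j$, depending only on $\mathcal C$, with the following property. If all trace vectors of a tuple $b$ of any size lie in $\mathcal C$, then $\|w_j(b)\|\le1/4$ for all sufficiently large $j$.

**Lemma D.** Let $K$ be a compact set of tuples of $d\times d$ matrices of rank at most one, with all trace vectors in $\mathcal C$. Then a single word satisfies $\|w(b)\|\le1/4$ for all $b\in K$.

**Lemma E.** Let $w$ be a word, $U$ the periodic extension of $U_w$, and $\Lambda\ge1$. The following holds for every sufficiently large $C$, the threshold depending only on $w$ and $\Lambda$. Suppose that $\|A\|\le\Lambda$, $\|w(HA)\|\le1/4$, and

$$|M(x)-A(x-\theta)|\le C^{-1}|x-\theta|\quad\text{for all }x. \tag{6}$$

For $p\le n<q$ let $G_n=a_nU(t_n)$, $t_{n+1}=t_n+a_n$ and $0<a_n\le C^{-1}$. Let $t_p$ and $t_q-|w|$ lie in $[0,C^{-1}]$. Put $e_n=X_n-\theta$ and $\eta=\max_{p\le n<q}|\sum_{k=p}^nG_k\xi_k|$. Then

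$$|e_q|\le\tfrac12|e_p|+C\eta,\qquad \max_{p\le n\le q}|e_n|\le C(|e_p|+\eta),\qquad E\eta^2\le4\sigma^2\sum_{n=p}^{q-1}a_n^2. \tag{7}$$

**Lemma F.** Let $H_1,\dots,H_d$ be the coordinate projections. Let $M$ be continuously differentiable on a box $D=\prod[\alpha_i,\beta_i]$, and suppose that for each $i$

$$M_i(x)<0\ \text{ when }x_i=\alpha_i,\qquad M_i(x)>0\ \text{ when }x_i=\beta_i. \tag{8}$$

For every interior point $x$ there is a root that can be approached arbitrarily closely by following words from $x$ without leaving the interior of $D$.

*Proof of Lemma A.* If $S_n$ is positive definite and $y^TS_{n+1}y=0$, then $(I-B_n)^Ty=0$ and $B_n^Ty=0$, so $y=0$. This proves the first assertion.

Suppose that $S_n\to0$. Then $B_n\to0$. When $\|B_n\|\le1/2$, put $R=(I-B_n)^{-1}B_n$, so that $\|R\|\ge\frac23\|B_n\|$. We have

$$\frac{\det S_{n+1}}{\det S_n}=\det(I-B_n)^2\det(I+R^TS_n^{-1}R)\ge\det(I-B_n)^2\Big(1+\frac{4\|B_n\|^2}{9\|S_n\|}\Big).$$

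The logarithmic series gives $\log\det(I-B_n)\ge-\operatorname{tr}B_n-r\|B_n\|^2$. For large $n$ the last factor in the display is at least $1+4r\|B_n\|^2\ge\exp(2r\|B_n\|^2)$. Therefore

$$\log\det S_{n+1}\ge\log\det S_n-2\operatorname{tr}B_n$$

for all large $n$. Since $\log\det S_n\to-\infty$, the assertion follows. ∎

*Proof of Lemma B.* Put

$$\Gamma_j=\{z\in\mathbb C:\ 1/j\le|z|\le j,\ \text{ and either }\arg z=0\text{ or }1/j\le|\arg z|\le\pi\}.$$

This compact set is symmetric about the real axis and has connected complement. Each $z\ne0$ belongs to $\Gamma_j$ for all large $j$. By Runge's theorem, applied to $z^{-j}$, there is a polynomial $s$ with $|1-z^js(z)|\le1/2$ on $\Gamma_j$. By symmetry $s$ may be taken real.

Let $\mathcal S_j$ be the compact set of matrices of size and norm at most $j$ whose spectrum lies in $\Gamma_j$. On $\mathcal S_j$ the matrix $I-S^js(S)$ has spectral radius at most $1/2$, so its powers tend uniformly to zero. Thus for every $\varepsilon>0$ there is a real polynomial $q$ with

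$$q(z)\equiv1\pmod{z^j},\qquad \|q(S)\|\le\varepsilon\quad(S\in\mathcal S_j). \tag{9}$$

List as $\omega_1,\omega_2,\dots$ the noncommutative polynomials with rational coefficients and no constant term. For fixed $j$ choose $q_{j,j},q_{j,j-1},\dots,q_{j,1}$ in this order. Let $q_{j,i}$ satisfy (9) with an $\varepsilon\le1$ so small that

$$\varepsilon\prod_{l=i+1}^{j}\|q_{j,l}(\omega_l(b))\|\le2^{-j}$$

for all tuples whose members have norm at most $j$. Put $p_j=q_{j,1}(\omega_1)\cdots q_{j,j}(\omega_j)$.

Let $b$ be nonzero and irreducible. By Wedderburn's theorem the algebra generated by $b$ and $I$ is simple. The values at $b$ of polynomials without constant term form a nonzero ideal in it, and hence include $I$. Approximating the coefficients by rationals, we find an $i$ for which $\omega_i(b)$ is invertible. For large $j$ this matrix lies in $\mathcal S_j$. The factors of $p_j(b)$ numbered $i,\dots,j$ then have a product of norm at most $2^{-j}$.

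For $l<i$ the matrix $\omega_l(b)$ is similar to $N\oplus S$, with $N$ nilpotent and $S$ invertible. For large $j$, (9) gives $q_{j,l}(N)=I$ and $\|q_{j,l}(S)\|\le1$. So the first $i-1$ factors stay bounded. ∎

*Proof of Lemma C.* A Lie polynomial is a real linear combination of the variables and their iterated commutators. We first note the following fact.

(∗) If $L$ is a Lie polynomial and $L(b)$ is positive stable on a compact set of tuples, then some word satisfies $\|w(b)\|\le1/4$ on that set.

Indeed, by compactness $\|e^{-tL(b)}\|\le1/8$ on the set for some $t$. The formulas

$$e^{x+y}=\lim_k(e^{x/k}e^{y/k})^k,\qquad e^{[x,y]}=\lim_k(e^{x/k}e^{y/k}e^{-x/k}e^{-y/k})^{k^2}$$

hold uniformly for bounded $x,y$. By induction on the formation of a Lie polynomial, its exponential is therefore a uniform limit of functions $w(b)$. This proves (∗).

Since $0\notin\mathcal C$, there is a vector $z_1\ne0$ with $\tau\cdot z_1\ge0$ on $\mathcal C$. Repeat this within $z_1^\perp$ for $\mathcal C\cap z_1^\perp$, and so on. We obtain an orthogonal basis $z_1,\dots,z_m$ such that, for each $\tau\in\mathcal C$, the first nonzero $\tau\cdot z_i$ is positive. Hence $\zeta_j=\sum_ij^{m+1-i}z_i$ satisfies

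$$\tau\cdot\zeta_j\to+\infty\quad\text{for every }\tau\in\mathcal C. \tag{10}$$

With $\operatorname{ad}x$ denoting $y\mapsto[x,y]$, define the Lie polynomials

$$Z_j(b)=\sum_i\zeta_{ji}b_i,\qquad L_j(b)=p_j(\operatorname{ad}b_1,\dots,\operatorname{ad}b_m)\,Z_j(b).$$

Let $b$ be irreducible, of size $r$, with trace vector $\tau\in\mathcal C$. Let $\mathfrak g$ be the Lie algebra it generates. In characteristic zero, a completely reducible Lie algebra of matrices is the direct sum of its center and a semisimple ideal [17, Chapter II]. Write $Z_j(b)=c_j+s_j$ accordingly. Then $\|s_j\|=O(j^m)$ and $\operatorname{tr}s_j=0$.

On each simple ideal of $\mathfrak g$ the tuple $(\operatorname{ad}b_i)$ is nonzero and irreducible, and on the center it vanishes. Lemma B therefore gives $L_j(b)=c_j+s_j'$, with $s_j'\in\mathfrak g$ and $s_j'\to0$.

The matrix $c_j$ commutes with an irreducible tuple, so its minimal polynomial is irreducible over $\mathbb R$. Its eigenvalues thus have a common real part, namely $\tau\cdot\zeta_j/r$. It also commutes with $s_j'$. By (10), the real parts of all eigenvalues of $L_j(b)$ tend to $+\infty$. By block triangularity, the same holds for every tuple whose trace vectors lie in $\mathcal C$.

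Let $K_j$ consist of the tuples of size at most $j$, with members of norm at most $j$, for which all eigenvalues of $L_j(b)$ have real part at least 1. This set is compact, and (∗) supplies a word $w_j$ for it. Each tuple considered in the lemma lies in $K_j$ for all large $j$. ∎

*Proof of Lemma D.* Let $K^{(r)}$ be the set of all $r\times r$ sections of members of $K$. It is compact, because orthonormal frames form compact sets and invariance is a closed condition. The trace vectors thus form a compact subset of $\mathcal C$. Hence some $z$ satisfies $\tau\cdot z>0$ for all of them.

We show by induction on $r$ that some Lie polynomial $L$ with linear part $\sum z_ib_i$ is positive stable on $K^{(1)},\dots,K^{(r)}$. The lemma then follows from the case $r=d$ and (∗). For $r=1$ the linear part itself will do.

Let $r\ge2$, and let $L$ serve for $r-1$. The set $J$ of $b\in K^{(r)}$ for which $L(b)$ is not positive stable is compact. By block triangularity its members are irreducible. We may assume that $J$ is nonempty.

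We claim that the Lie algebra $\mathfrak g$ generated by $b\in J$ contains $\mathfrak{sl}_r$, the algebra of traceless matrices. Some $b_i$ has nonzero trace, so a multiple $\pi$ of it is an idempotent of rank one. Let $\mathbb Ru$ be its range and $V'$ its kernel. The operator $\operatorname{ad}\pi$ has three eigenspaces:

- for $-1$, the matrices that map $u$ into $V'$ and annihilate $V'$;
- for $1$, the matrices that map $V'$ into $\mathbb Ru$ and annihilate $u$;
- for $0$, the matrices that preserve both subspaces.

Correspondingly $\mathfrak g=\mathfrak g_{-1}\oplus\mathfrak g_0\oplus\mathfrak g_1$. Since $[\mathfrak g_0,\mathfrak g_{-1}]\subset\mathfrak g_{-1}$, the subspace $\mathbb Ru+\mathfrak g_{-1}u$ is invariant under $\mathfrak g$. It is therefore all of $\mathbb R^r$, and $\mathfrak g_{-1}$ is the whole eigenspace for $-1$. The same argument for the transposed tuple shows that $\mathfrak g_1$ is the whole eigenspace for $1$. These two spaces generate $\mathfrak{sl}_r$, which proves the claim.

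The complexification of $\mathfrak{sl}_r$ is simple. By Burnside's theorem, every linear operator on $\mathfrak{sl}_r$ is therefore a real polynomial without constant term in the $\operatorname{ad}b_i$.

We now use Formanek's theorem [18]: for every $N$ there is a noncommutative polynomial without constant term whose values on real $N\times N$ matrices are all scalar matrices, and are not all zero. Such a polynomial vanishes on smaller matrices, as one sees by bordering them with zeros.

Take $N=r^2-1$ and substitute suitable polynomials without constant term for its variables. For each $b\in J$ we obtain a polynomial $f_b$ without constant term which has two properties:

- For every tuple $b'$ of size $r$, the operator $f_b(\operatorname{ad}b')$ acts on $\mathfrak{sl}_r$ as a real scalar. This scalar is continuous in $b'$ and is nonzero for $b'=b$.
- For tuples $b'$ of smaller size, $f_b(\operatorname{ad}b')=0$.

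By compactness, a small positive multiple $f$ of a finite sum of squares $f_b^2$ acts as a scalar $c(b')$ with $0\le c\le1$ on $K^{(r)}$ and $c>0$ on $J$. Put

$$L'(b)=(1-f(\operatorname{ad}b))^kL(b).$$

This Lie polynomial has the same linear part as $L$, and agrees with $L$ in sizes below $r$. For $b\in K^{(r)}$ let $\lambda=\operatorname{tr}L(b)/r=\sum z_i\operatorname{tr}b_i/r>0$. Then

$$L'(b)=\lambda I+(1-c(b))^k\,(L(b)-\lambda I).$$

Outside $J$ this is a convex combination of $\lambda I$ and a positive stable matrix, so it is positive stable. On $J$ it tends uniformly to $\lambda I$ as $k\to\infty$, and $\lambda$ is bounded away from zero. A large $k$ completes the induction. ∎

*Proof of Lemma E.* The constants implied below depend only on $w$ and $\Lambda$, and we take $C\ge1$. We have

$$e_n=e_p-\sum_{k=p}^{n-1}a_kU(t_k)M(X_k)-\sum_{k=p}^{n-1}G_k\xi_k.$$

Gronwall's inequality gives $\max|e_n|=O(|e_p|+\eta)$. Let $z$ solve $\dot z=-UAz$ with $z(0)=e_p$. Since $U$ has finitely many jumps on $[0,|w|+1]$,

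$$z(t_n)=e_p-\sum_{k=p}^{n-1}a_kU(t_k)Az(t_k)+O(C^{-1}|e_p|).$$

Subtract, use (6), and apply Gronwall's inequality again. This gives $|e_q-w(HA)e_p|=O(\eta+C^{-1}|e_p|)$. The first two assertions of (7) follow for large $C$. The third is Doob's inequality. ∎

*Proof of Lemma F.* Let the *orbit* of an interior point be the set reached from it by following words within the interior. Words can be reversed, so the orbits partition the interior. By continuity of the flows, the closure of an orbit in the interior is a union of orbits.

For an orbit $O$, let $I(O)$ be the set of $i$ for which $M_i$ is not identically zero on $O$. The other coordinates are constant on $O$. Thus $O$ lies in the slice $\Sigma(O)$ of the open box obtained by fixing those coordinates.

We first show that $O$ is open in $\Sigma(O)$. For a set $J$ of coordinates, call $O$ *$J$-open* at $y$ if it contains a neighborhood of $y$ in $y+\mathbb R^J$. This is trivially true for empty $J$.

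Suppose that $O$ is $J$-open at $y$ and that $M_i(y)\ne0$. All nearby points can be moved a fixed distance in both directions along the $i$-th axis, so $O$ is $(J\cup\{i\})$-open at $y$. The $i$-th flow acts by local diffeomorphisms of $y+\mathbb R^{J\cup\{i\}}$, so the same holds all along the $i$-th trajectory through $y$. If instead $M_i(y)=0$, that flow does not move $y$. Hence $J$-openness at one point implies $J$-openness on all of $O$. Adding the members of $I(O)$ one at a time proves the assertion.

Among the orbits in the closure of the orbit of $x$, choose $O$ with $I(O)$ as small as possible. Suppose that $O\ne\Sigma(O)$. Since the slice is connected, it contains a point $y\in\overline O\setminus O$. The orbit $O'$ of $y$ lies in $\overline O$, so $I(O')\subset I(O)$, and equality holds by minimality. Then $O'$ is open in $\Sigma(O)$ and must meet $O$, a contradiction.

So $O=\Sigma(O)$. On this slice $M_i=0$ for $i\notin I(O)$. By (8) and the Poincaré–Miranda theorem, the remaining components have a common zero in the closed slice. It is an interior point, because the inequalities in (8) are strict. This is the required root. ∎

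## 3. Stochastic Approximation of a Root of a System of Regression Equations

For a set $\mathcal A$ of $d\times d$ matrices, let $\mathcal T(\mathcal A)$ be the set of all trace vectors of the tuples $HA$, $A\in\mathcal A$. Our criterion is

$$0\notin\operatorname{conv}\mathcal T(\mathcal A), \tag{11}$$

where no closure is taken. It forces each $A$ to be nonsingular, since a nonzero kernel gives the trace vector 0. For necessity we use the nondegeneracy condition

$$\operatorname{Cov}Y(x)\ge cI\quad\text{for all }x\text{ and some }c>0. \tag{12}$$

The criterion is easy to apply when the $H_i$ are the projections onto the blocks of a partition of the coordinates. Let $A$ be nonsingular, with diagonal blocks $A_{ii}$. A subspace invariant under all $H_iA$ is invariant under their sum $A$, hence under $A^{-1}$, hence under each $H_i$. So $V=\bigoplus V_i$ and $W=\bigoplus W_i$ split along the blocks, and

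$$\tau_i=\operatorname{tr}(A_{ii}\text{ acting on }V_i/W_i). \tag{13}$$

If every $A_{ii}$ is positive stable, all trace vectors lie in the convex set $[0,\infty)^m\setminus\{0\}$. Thus (11) holds for the set of all such nonsingular matrices, whatever their off-diagonal blocks.

**Theorem 1.** For arbitrary $H_1,\dots,H_m$ and $\mathcal A$, the following are equivalent.

(i) Condition (11) holds.

(ii) There is a nonrandom sequence (4) for which the process (1) converges to $\theta$, with probability one and in the quadratic mean, from every starting point, whenever $M(x)=A(x-\theta)$ with $A\in\mathcal A$ and (2) holds.

(iii) There is a nonrandom sequence (4) such that, for each $A\in\mathcal A$, the process converges to $\theta$ in the quadratic mean from every starting point for at least one family $F$ satisfying $M(x)=A(x-\theta)$, (2) and (12).

Moreover, given any positive nondecreasing $h(n)\to\infty$, the sequence in (ii) can be chosen so that $E|X_n-\theta|^2=O(h(n)/n)$ for each such model. The vectors $g_n$ then depend only on $h$ and on a convex set $\mathcal C\supset\mathcal T(\mathcal A)$ in $\mathbb R^m$ that omits 0.

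**Theorem 2.** Let the $H_i$ have rank one, and let $\mathcal A$ be compact and satisfy (11). There are a periodic step function $U$, with values in $\{\pm H_1,\dots,\pm H_m\}$, and a constant $C$ such that the gains

$$G_n=a_nU(a_1+\dots+a_{n-1}),\qquad a_n>0,$$

have the following properties.

(a) If (2) and (3) hold, and (6) holds for some $A\in\mathcal A$, then $E|X_n-\theta|^2\to0$. The convergence is uniform over these models for bounded $\sigma$ and $|X_1-\theta|$. If $a_n=a/n$ and $a$ is at least the period of $U$, the mean square error is $O(1/n)$.

(b) Conversely, let $M(x)=A(x-\theta)$ with $A\in\mathcal A$, and let (2) and (12) hold. Then convergence to $\theta$ in the quadratic mean from every starting point implies (3).

For the last theorem let $\Pi_D$ denote truncation of each coordinate to the box $D$, and replace (1) by

$$X_{n+1}=\Pi_D(X_n-G_nY_n). \tag{14}$$

**Theorem 3.** Let the $H_i$ be the coordinate projections, and let $\mathcal A$ satisfy (11). For example, $\mathcal A$ may be the set of all nonsingular matrices with positive diagonal. There is a probability law on sequences of diagonal gains $G_n\to0$, depending only on $\mathcal A$, with the following property.

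Let $M$ be twice continuously differentiable on a box $D$, let (2) and (8) hold, and let the Jacobian of $M$ at each root belong to $\mathcal A$. If the gains are drawn from this law before the experiment, then from every starting point in $D$ the process (14) converges to a root with probability one.

Consider now a game in which player $i$ controls a block $x_i$ and has cost $f_i$, and put $M=(\nabla_{x_1}f_1,\dots,\nabla_{x_m}f_m)$. If each $f_i$ is convex in $x_i$, the roots are Nash equilibria. With block diagonal gains, each player uses only his current action and his own current noisy gradient.

**Corollary.** (a) For each $m$ there is one nonrandom sequence of real learning rates for each player that gives convergence to equilibrium, with probability one and in the quadratic mean, in every $m$-player quadratic game with positive definite own Hessians and a unique equilibrium. The sequences do not depend on the dimensions of the blocks.

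(b) Suppose that the own Hessians of a quadratic game vanish, as in a bilinear game, and that (12) holds. Then no nonrandom block diagonal gains give convergence in the quadratic mean to one equilibrium from every starting point.

Part (a) follows from (13) and Theorem 1 with $\mathcal C=[0,\infty)^m\setminus\{0\}$. In (b) we have $\operatorname{tr}GA=0$ for every block diagonal $G$, so (11) fails.

*Proof of Theorem 1.* Clearly (ii) implies (iii).

Assume (iii) and fix $A\in\mathcal A$. Put $\Phi_{n,k}=(I-G_{n-1}A)\cdots(I-G_kA)$, with $\Phi_{n,n}=I$. By orthogonality of the errors and (12),

$$E|X_n-\theta|^2\ge|\Phi_{n,1}(X_1-\theta)|^2+c\sum_{k<n}\|\Phi_{n,k+1}G_k\|^2.$$

Hence $\Phi_{n,1}\to0$ and $\sum_{k<n}\|\Phi_{n,k+1}G_kA\|^2\to0$. The term $k=n-1$ shows that $G_n\to0$.

Take any section of $HA$, with frame $Q$ and trace vector $\tau$, and put $B_n=Q^TG_nAQ$. Since sections respect products, the matrices of Lemma A satisfy

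$$\|S_n\|\le\|\Phi_{n,1}\|^2+\sum_{k<n}\|\Phi_{n,k+1}G_kA\|^2\to0.$$

Also $\operatorname{tr}B_n=\tau\cdot g_n$. We thus obtain the multivariate counterpart of (3),

$$G_n\to0,\qquad \sum_{k\le n}\tau\cdot g_k\to+\infty\quad\text{for every }\tau\in\mathcal T(\mathcal A). \tag{15}$$

The second relation passes to finite convex combinations of trace vectors, so none of these is zero. This proves (i).

Now assume (i), and take the words $w_j$ of Lemma C. Choose increasing constants $C_j\ge\max(1,|w_j|)$ admissible in Lemma E for $w_j$ and $\Lambda=j$. Let the nondecreasing integers $j(i)$ tend to infinity so slowly that $\gamma_i=C_{j(i)}$ satisfies

$$\gamma_i^6\le\min\{i,h(2^i)\}$$

for all large $i$. During the steps $2^i\le n<2^{i+1}$, run through the word $w=w_{j(i)}$ once:

$$a_n=2^{-i}|w|,\qquad G_n=a_nU_w\big((n-2^i)a_n\big).$$

Fix a model as in (ii). All $X_n$ have finite second moments, and Lemma E applies to block $i$ for all large $i$. For $r_i=(E|X_{2^i}-\theta|^2)^{1/2}$ it gives

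$$r_{i+1}\le\tfrac12r_i+2\sigma\gamma_i^22^{-i/2}.$$

Since $\gamma_i$ is nondecreasing, $r_i=O(\gamma_i^22^{-i/2})$. By (7) again,

$$E\max_{2^i\le n\le2^{i+1}}|X_n-\theta|^2=O(\gamma_i^62^{-i}).$$

This gives the stated rate. The right side is also summable in $i$, which gives convergence with probability one and in the quadratic mean. ∎

*Proof of Theorem 2.* The matrices $H_iA$ have rank at most one. Lemma D therefore supplies a word $w$ with $\|w(HA)\|\le1/4$ on $\mathcal A$. Let $U$ be its periodic control and $T=|w|$. Take $C$ from Lemma E, with $\Lambda$ bounding the norms in $\mathcal A$.

Assume (3). Put $t_n=a_1+\dots+a_{n-1}$, let $p_l$ be the first $n$ with $t_n\ge lT$, and put $r_l=(E|X_{p_l}-\theta|^2)^{1/2}$. Let $\bar a_l$ be the largest step in $[p_l,p_{l+1})$. For all large $l$, Lemma E applies after a shift of time by $lT$, and gives

$$r_{l+1}\le\tfrac12r_l+2C\sigma\sqrt{(T+1)\bar a_l}.$$

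By (6), the second moments at any fixed time are bounded uniformly over the models. Since $\bar a_l\to0$, we get $r_l\to0$ uniformly. The second inequality in (7) covers the intermediate times.

If $a_n=a/n$ with $a\ge T$, then $\sqrt{\bar a_l}$ is of exact order $e^{-lT/(2a)}$, and $e^{-T/(2a)}>1/2$. So $r_l=O(\sqrt{\bar a_l})$, which gives the rate $O(1/n)$. This proves (a).

Part (b) follows from (15), applied to the single matrix $A$, because $\|G_n\|=|g_n|=a_n$. ∎

*Proof of Theorem 3.* The gains are arranged in rounds. In every late round the process will have a fixed positive chance of being carried very close to a root. Once there, it will stay close whichever random choices are made later.

*The words.* Take the $w_j$ of Lemma C for $\mathcal C=\operatorname{conv}\mathcal T(\mathcal A)$, and put

$$\rho_j=\frac{e^{-3j|w_j|}}{2j(1+|w_j|)}.$$

Let $v_0$ be the word $(1,3),\dots,(d,3)$. List as $(v_k,j_k)$, $k\ge1$, all pairs consisting of a word with rational entries and a positive integer. Draw independent $\kappa_i\in\{1,\dots,i\}$ with $P(\kappa_i=k)\ge2^{-k}$ for $k\le i$.

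When $\kappa_i=k$, the word of round $i$ has four consecutive parts:

$$v_0,\qquad v_k,\qquad R_i\text{ copies of }w_{j_k},\qquad R_i'\text{ copies of }w_i.$$

Here $R_i$ is chosen with $2^{-R_i}\le\rho_i$. Let $\ell_i$ be the largest total length of the first three parts over $k\le i$, and put $\delta_i=\rho_ie^{-i\ell_i}$. Then choose $R_i'$ with $2^{-R_i'}\le\delta_{i+1}/2$. This is not circular, since the $\delta_i$ do not involve the $R_i'$.

*The gains.* If the word of round $i$ has control $U$ and length $T$, we use the gains $N_i^{-1}U(l/N_i)$ for the integers $0\le l<N_iT$. Let $\Omega_i$ be the event that every sum of consecutive terms $G_n\xi_n$ within this round has norm at most $N_i^{-1/4}$.

Only finitely many words can occur in round $i$. We can therefore choose a nonrandom integer $N_i\ge i$ so large that the following hold whenever $\sigma$, $|M|$ and the Lipschitz constant of $M$ are at most $i$.

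- $P(\Omega_i)\ge1-2^{-i}$. This follows from Doob's inequality.
- On $\Omega_i$, from any step of the round to its end, the process stays within $\delta_{i+1}/2$ of the solution of (5) started at the same point and time, provided that this solution keeps a distance $\delta_{i+1}$ from the boundary. This follows from Gronwall's inequality, which also shows inductively that no truncation occurs.

The law of the gains is now defined, without reference to $M$ or $D$.

*Behavior near a root.* Fix a model as in the theorem. Its roots are interior and nondegenerate, hence finite in number. Choose $j_*$ so large that:

- $\sigma$, $|M|$ and the first two derivatives of $M$ are bounded by $j_*$;
- every root is at distance at least $1/j_*$ from the boundary;
- $\|w_j(HA)\|\le1/4$ for all $j\ge j_*$ and for the Jacobian $A$ at every root.

Let $j\ge j_*$, and follow $w_j$ from a point $x$ with $|x-\theta|\le\rho_j$, where $\theta$ is a root. The path stays within $e^{j|w_j|}|x-\theta|\le1/(2j)$ of $\theta$. It differs from the linearized path by at most

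$$\tfrac12j|w_j|e^{3j|w_j|}|x-\theta|^2\le\tfrac14|x-\theta|.$$

Consequently

$$\text{following }w_j\text{ from the ball }|x-\theta|\le\rho_j\text{ at least halves the distance to }\theta. \tag{16}$$

Suppose that $i$ is large and that round $i$ begins within $\delta_i$ of $\theta$. During the first three parts the solution of (5) stays within $e^{i\ell_i}\delta_i=\rho_i$ of $\theta$, whatever $\kappa_i$ is. During the fourth it stays within $1/(2i)$, and by (16) it ends within $\delta_{i+1}/2$. On $\Omega_i$, therefore, the process stays within $1/i$ of $\theta$ and begins round $i+1$ within $\delta_{i+1}$ of $\theta$.

*Leaving the boundary.* By (8) there is an $\varepsilon>0$, less than a fifth of each side of $D$, such that for every coordinate $c$

$$M_c\le-\varepsilon\ \text{ where }x_c\le\alpha_c+2\varepsilon,\qquad M_c\ge\varepsilon\ \text{ where }x_c\ge\beta_c-2\varepsilon.$$

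We claim that on $\Omega_i$, for large $i$, the state $X^{(i)}$ after the part $v_0$ lies in $D'=\prod[\alpha_c+\varepsilon,\beta_c-\varepsilon]$.

Consider the $3N_i$ steps in which coordinate $c$ moves. Single steps and sums of consecutive errors are $o(1)$ as $i\to\infty$. In the layer $x_c\le\alpha_c+2\varepsilon$, each step raises $x_c$ by at least $\varepsilon/N_i$ apart from its error term, and truncation can only raise it further. The coordinate cannot remain in the layer throughout, since it would gain $3\varepsilon-o(1)$. After its last visit outside the layer it loses at most $o(1)$. The upper face is treated in the same way, and the claim follows.

*Reaching a root.* By Lemma F, each $x\in D'$ is carried by some word, through the interior of $D$, into the open ball of radius $\rho_{j_*}$ about a root. By continuity the word may be taken rational, and it serves for a compact neighborhood of $x$.

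Finitely many such neighborhoods cover $D'$. So there is a measurable function $k(x)$, bounded by some $k_*$, such that $j_{k(x)}=j_*$ and $v_{k(x)}$ carries $x$ into one of these balls. All these paths keep a fixed positive distance from the boundary. Put $k(x)=1$ outside $D'$.

Suppose that $i$ is large, that $\Omega_i$ occurs, and that $\kappa_i=k(X^{(i)})$. Consider the solution of (5) started from $X^{(i)}$. The second part of the round brings it within $\rho_{j_*}$ of a root. By (16), the third part brings it within $\rho_i$ and the fourth within $\delta_{i+1}/2$. The process therefore begins round $i+1$ within $\delta_{i+1}$ of that root.

*Conclusion.* The variable $\kappa_i$ is independent of everything that happens up to the end of the part $v_0$ of round $i$. For $i\ge k_*$ the event $\kappa_i=k(X^{(i)})$ thus has probability at least $2^{-k_*}$, given the earlier rounds. With probability one it occurs infinitely often.

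By the Borel–Cantelli lemma, with probability one $\Omega_i$ occurs for all large $i$. Hence some round $i$ begins within $\delta_i$ of a root $\theta$, with $i$ so large that $\Omega_l$ occurs and the estimates above apply for all $l\ge i$. By induction, the process stays within $1/l$ of $\theta$ throughout round $l$, for all $l\ge i$. Thus $X_n\to\theta$. ∎

## 4. Concluding Remarks

By Carathéodory's theorem, (11) can be tested on $m+1$ matrices at a time. A set of linear regression problems therefore admits a common gain sequence as soon as every subset of at most $m+1$ members does. For diagonal gains and one nonsingular $A$, formula (13) makes the criterion graphical. Each strongly connected component of the directed graph of $A$ must contain an index $i$ with $A_{ii}\ne0$.

Negative coefficients cannot be avoided. Take

$$A=\begin{pmatrix}1&-2\\-2&1\end{pmatrix},$$

which satisfies (11) for diagonal gains. Suppose that nonnegative diagonal gains gave the convergence in Theorem 1(iii). Then $G_n\to0$, so from some $N$ on the matrices $I-G_nA$ have nonnegative entries and row sums at least one. Thus $\Phi_{n,N}$ does not tend to zero. But in Lemma A, with $B_n=G_nA$, we have $S_n\ge\Phi_{n,N}S_N\Phi_{n,N}^T$ with $S_N$ positive definite. This contradicts $S_n\to0$.

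The rank condition in Theorem 2 cannot be dropped. Identify $\mathbb R^4$ with $\mathbb C^2$, allow one real coefficient for each complex coordinate, and let

$$A_z=\begin{pmatrix}1&z\\1&1\end{pmatrix},\qquad |z|=2.$$

This compact family satisfies (11) by (13). For any gains, $\Phi_{n,1}$ is a polynomial in $z$ that fixes the vector $(1,-1)$ at $z=1$. By the maximum principle, $\max_{|z|=2}\|\Phi_{n,1}\|\ge1$ for every $n$. So the convergence given by Theorem 1 is not uniform on this family.

Our results concern the existence of convergent procedures. The words may be extremely long, and we give no useful bounds on the constants or on the time needed to reach a root in Theorem 3. In a game the players must share a clock, and in Theorem 3 also the draws $\kappa_i$. The null set of unsuccessful gain sequences in that theorem may depend on the model. We do not know whether one nonrandom sequence works for all the nonlinear regression functions admitted there.
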